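# On the lifetime of data-driven stochastic predictive control with backup initial conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven stochastic predictive controller of Pan, Ou, and Faulwasser falls back on a predicted initial condition whenever the measured state fails a cost test. Each such step enlarges its polynomial chaos basis. We ask how long these backup phases last, assuming positive definite weights, box constraints, admissible terminal ingredients, and a quadratic bound on the value function. Suppose that the disturbances have full support and are estimated by least squares, as the scheme prescribes. If the open-loop spectral radius $\rho$ exceeds one, then for every admissible data set some backup phase almost surely never ends, and the state diverges exponentially. For light-tailed disturbances with a continuous positive density, constraints that are strict at steady state, and well-conditioned data of length $T$, the last accepted measurement occurs at time $T^{\theta/\log\rho+o(1)}$, in probability. Here $\theta$ is a persistence exponent of the LQR closed loop. For sufficiently accurate data, removing one scalar factor from the estimator restores mean-square boundedness. Under the same assumptions on disturbances and constraints, the basis then grows only logarithmically in time.

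## I. INTRODUCTION

Data-driven predictive control replaces a state-space model by Hankel matrices of recorded trajectories, as justified by the fundamental lemma [1]. Pan, Ou, and Faulwasser [2] extend this lemma to stochastic LTI systems by means of Polynomial Chaos Expansions (PCE). In [3], they build a predictive controller on the extension and analyse its recursive feasibility and average cost.

Unbounded disturbances can make the Optimal Control Problem (OCP) infeasible at the measured state. Following Farina et al. [4], the controller of [3] therefore accepts a measurement only if the resulting OCP is feasible and sufficiently cheap. Otherwise it starts from its previous prediction. Related initialization rules are studied by Hewing and Zeilinger [5] and by Köhler and Zeilinger [6]. The latter point out that conditioning on a sequence of rejections changes the distribution of the state.

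Two features distinguish [3]. The PCE basis grows during a backup phase, and the backup input is computed from past disturbances, which are estimated when they cannot be measured. The effect of estimation errors is left open in [3]. The follow-up [7] gives a robustness analysis for a different controller, which has a basis of fixed dimension and evaluates it from the current measurement.

This paper asks how long the controller of [3] stays in backup. Under the assumptions stated below, we obtain three results.

1. With estimated disturbances of full support and $\rho(A)>1$, it eventually stays there forever and the state diverges, for any amount of data (Theorem 1).
2. Under additional regularity assumptions, the time until this happens is a power of the data length, and we determine the exponent (Theorem 2). For the scalar plant of [3], the exponent lies between $1.37$ and $1.39$.
3. A modified estimator removes the divergence when the data are accurate enough. Under the same regularity assumptions, the longest backup phase is then logarithmic in time. For measured disturbances we obtain the exact constant (Theorem 3).

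Several ingredients have precedents. It is classical that internal-model implementations are not internally stable on unstable plants [8], and that bounded inputs cannot stabilize such plants under unbounded noise, see [9]. Neither fact decides the present case, since the internal state is repeatedly reset and the input is unbounded. Our use of the Krein–Rutman theorem for persistence exponents follows Aurzada, Mukherjee, and Zeitouni [10]. Power laws produced by exponential growth over exponentially distributed times are discussed in [11], and logarithmic laws for longest runs go back to [12]. We are not aware of an earlier divergence theorem or lifetime law for this controller.

Section II specifies the scheme. Section III contains the results and their proofs, Section IV applies them to the examples of [3], and Section V concludes.

*Notation.* We write $|\cdot|$ for the Euclidean and spectral norms, and $\|x\|_Q^2\doteq x^\top Qx$. Logarithms are natural. The symbols $\mathbb P$ and $\mathbb E$ refer to the closed loop, with filtration $\mathcal F_k\doteq\sigma(w_0,\dots,w_{k-1})$. The symbols $\mathsf E$, $\mathsf{cov}$, and $\mathsf{sd}$ denote the mean, covariance, and componentwise standard deviation that the controller computes from PCE coefficients. Positive constants $c,C$ may change between occurrences.

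## II. Preliminaries

### A. Stochastic LTI systems and disturbance estimates

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n, \tag{1}$$
with $x_0$ given and $(A,B)$ controllable. The $w_k$ are i.i.d. with zero mean and covariance $\Sigma_W\succ0$. Put $\Theta\doteq[A\ B]$ and $z_k\doteq(x_k,u_k)$, and let $\rho$ be the spectral radius of $A$.

The columns of $Z$ are $T$ recorded state-input pairs, and those of $X_+$ are their successor states. We regard these data as fixed and define
$$G\doteq ZZ^\top,\qquad \hat\Theta=[\hat A\ \hat B]\doteq X_+Z^\dagger,\qquad \Delta\doteq\Theta-\hat\Theta .$$
The recorded disturbances are estimated by $X_+(I-Z^\dagger Z)$. Suppose that these estimates and the recorded inputs are jointly persistently exciting of order $n+N+1$. Then the Hankel representation over the horizon $N$ is equivalent to the model $(\hat A,\hat B)$ [3, Lemma 3 and Remark 3].

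Online, the newest sample is appended to the recorded data [3, Section III-B]. Thus $\hat w_k$ is the last column of $[X_+\ x_{k+1}](I-[Z\ z_k]^\dagger[Z\ z_k])$. For $G\succ0$, the Sherman–Morrison formula gives
$$\hat w_k=(1-h_k)r_k,\qquad r_k\doteq x_{k+1}-\hat\Theta z_k=w_k+\Delta z_k,\qquad h_k\doteq\frac{z_k^\top G^{-1}z_k}{1+z_k^\top G^{-1}z_k}. \tag{2}$$
Since $\sqrt g/(1+g)\le1/2$ for $g\ge0$, we have
$$|\hat w_k|\le(1-h_k)|w_k|+\beta,\qquad\beta\doteq\tfrac12|\Delta G^{1/2}|. \tag{3}$$

### B. Stochastic OCP with terminal constraints

Let $\hat P,\hat K$ be the stabilizing Riccati solution and the LQR gain for $(\hat A,\hat B,Q,R)$. Set $\hat F\doteq\hat A+\hat B\hat K$ and $\hat\alpha\doteq\operatorname{trace}(\hat P\Sigma_W)$. For a fixed $\bar\Sigma_W\succeq\Sigma_W$, let $\hat\Gamma=\hat F\hat\Gamma\hat F^\top+\bar\Sigma_W$. The same symbols without hats refer to $\Theta$.

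Let $W_i$ be independent formal copies of the disturbance. After $q$ consecutive backup steps, the initial condition $\bar X$ at time $k$ is affine in $W_{k-q},\dots,W_{k-1}$. The decision variable $U_{i|k}$ is affine in $W_{k-q},\dots,W_{i-1}$. This is the causal PCE parametrization whose basis consists of $1$ and the entries of the vectors $\Sigma_W^{-1/2}W_i$. Its dimension is $1+(N+q)n$. The OCP is
$$V(\bar X)\doteq\min\ \sum_{i=k}^{k+N-1}\mathsf E\big[\|X_{i|k}\|_Q^2+\|U_{i|k}\|_R^2\big]+\mathsf E\|X_{k+N|k}\|_{\hat P}^2 \tag{4a}$$
subject to, for $k\le i<k+N$,
$$X_{i+1|k}=\hat AX_{i|k}+\hat BU_{i|k}+W_i,\qquad X_{k|k}=\bar X, \tag{4b}$$
$$\mathsf EX_{i|k}\pm\sigma_x\,\mathsf{sd}\,X_{i|k}\in\mathbb X,\qquad \mathsf EU_{i|k}\pm\sigma_u\,\mathsf{sd}\,U_{i|k}\in\mathbb U, \tag{4c}$$
$$\|\mathsf EX_{k+N|k}\|_{\hat P}^2\le\gamma_{\rm f},\qquad\mathsf{cov}\,X_{k+N|k}\preceq\hat\Gamma. \tag{4d}$$
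Here $\mathbb X,\mathbb U$ are closed, possibly unbounded boxes, and $\sigma_x,\sigma_u,\gamma_{\rm f}>0$. We set $V=\infty$ in case of infeasibility.

In [3], the covariance bound is written element-wise. We use the semidefinite order, because the feasibility argument of [3, Lemma 4] needs an order that is preserved under congruence. The two readings agree for $n=1$. We assume exact arithmetic and omit numerical slack variables.

**Assumption 1 (Standing assumptions).**

(i) $Q,R,G\succ0$, the pair $(\hat A,\hat B)$ is stabilizable, and the excitation condition above holds.

(ii) If $X$ satisfies (4d), then $(X,\hat KX)$ satisfies (4c).

(iii) $V(x_0)<\infty$, and $V(\bar X)\le c_V(1+\mathsf E|\bar X|^2)$ for all feasible $\bar X$. □

If $\mathbb U$ is bounded, the quadratic bound holds with one $c_V$ for all $\hat\Theta$ near $\Theta$. For fixed data, it also holds if each coordinate is either unconstrained or bounded on both sides. To see this, replace each PCE coefficient sequence of a feasible input by the causal sequence of least norm that produces the same constrained coordinates and terminal state.

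The feasible set of (4) is closed and convex. The cost is strictly convex and coercive in the input coefficients, so the minimizer is unique.

### C. The predictive control algorithm

Write $V_k\doteq V(\bar X_k)$, and let $\ell_k$ be the first stage cost of the optimal plan. Shift this plan and append $U=\hat KX$. By Assumption 1(ii), the result is feasible from $X^\star_{k+1|k}$. By the Riccati equation, its cost is
$$\tilde J_{k+1}=V_k-\ell_k+\hat\alpha. \tag{5}$$
The *acceptance set* $\mathcal C_{k+1}\doteq\{x\in\mathbb R^n:V(x)\le\tilde J_{k+1}\}$ is determined at time $k$.

Algorithm 1 of [3] starts with a reset at time $0$ and then proceeds as follows.

- *Reset.* If $x_k\in\mathcal C_k$, set $\bar X_k=x_k$ and $q_k=0$.
- *Backup.* Otherwise, set $\bar X_k=X^\star_{k|k-1}$ and $q_k=q_{k-1}+1$.
- Solve (4). The input $u_k$ is $U^\star_{k|k}$ evaluated at $W_i=\hat w_i$.

In both cases $V_k\le\tilde J_k$. A *run* consists of a reset and the backup steps that follow it, and $q_k$ is its *age*. The *lifetime* of the controller is the time of its last reset,
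$$\tau\doteq\sup\{k:q_k=0\}.$$

Let $\xi_k$ be $\bar X_k$ evaluated at $W_i=\hat w_i$, and put $e_k\doteq x_k-\xi_k$. A reset gives $e_k=0$. If $k+1$ is a backup step, then $\xi_{k+1}=\hat A\xi_k+\hat Bu_k+\hat w_k$, and (2) yields
$$e_{k+1}=\hat Ae_k+h_kr_k. \tag{6}$$
Between resets, the mismatch therefore evolves with the open-loop matrix.

## III. Backup Phases in Closed Loop

### A. Boundedness and divergence

We first bound the input in terms of the disturbance estimates alone.

**Lemma 1 (Fading memory).** Let Assumption 1 hold. There are $R_a,C_0>0$ and $\gamma\in(0,1)$ such that, for any sequence $(\hat w_k)$, the point $x_0$ and all sets $\mathcal C_k$ lie in $\{|x|\le R_a\}$, and
$$|\xi_k|+|u_k|\le C_0(1+m_k),\qquad m_k\doteq\sum_{i=k-q_k}^{k-1}\gamma^{k-1-i}|\hat w_i|. \tag{7}$$
The constants depend only on $Q,R,\Sigma_W,c_V,x_0$, and an upper bound on $\hat\alpha$.

*Proof.* Assumption 1(iii) gives $\ell_k\ge\lambda_{\min}(Q)(V_k/c_V-1)$. Put $V^\circ\doteq c_V(1+\hat\alpha/\lambda_{\min}(Q))$. By (5), $\tilde J_{k+1}\le\max\{V_k,V^\circ+\hat\alpha\}$. Hence all $V_k$ and $\tilde J_k$ are bounded by a constant $\bar V$. This gives $R_a$ and bounds $\mathsf E|\bar X_k|^2$ and $\mathsf E|U^\star_{k|k}|^2$.

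Let $\mathcal S$ be the span of the entries of $W_{k-q_k},\dots,W_{k-1}$. Let $\mathcal S_0\subseteq\mathcal S$ be the span of the entries of $\bar X_k-\mathsf E\bar X_k$. From each entry of the optimal plan, remove its orthogonal projection onto $\mathcal S\cap\mathcal S_0^\perp$. This preserves (4b), causality, and all means, and it increases no covariance matrix. By uniqueness, the plan is unchanged. Thus, for some matrix $K_k$,
$$U^\star_{k|k}=\mathsf EU^\star_{k|k}+K_k(\bar X_k-\mathsf E\bar X_k).$$
As $\Sigma_W\succ0$, this is an identity of coefficients and remains valid upon evaluation.

Set $\Sigma_k\doteq\mathsf{cov}\,\bar X_k$, $\tilde\xi_k\doteq\xi_k-\mathsf E\bar X_k$, and $F_k\doteq\hat A+\hat BK_k$. Both $\Sigma_k$ and $\tilde\xi_k$ vanish at a reset. Within a run,
$$\tilde\xi_{k+1}=F_k\tilde\xi_k+\hat w_k,\qquad\Sigma_{k+1}=F_k\Sigma_kF_k^\top+\Sigma_W .$$
Since the $\Sigma_k$ are bounded, some fixed $\gamma\in(0,1)$ satisfies
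$$F_k\Sigma_kF_k^\top=\Sigma_{k+1}-\Sigma_W\preceq\gamma^2\Sigma_{k+1}.$$
Equivalently, $|\Sigma_{k+1}^{-1/2}F_k\Sigma_k^{1/2}|\le\gamma$. Induction gives $|\Sigma_k^{-1/2}\tilde\xi_k|\le|\Sigma_W^{-1/2}|\,m_k$ for $q_k\ge1$. The means, $\Sigma_k^{1/2}$, and $K_k\Sigma_k^{1/2}$ are bounded, so (7) follows. ∎

**Theorem 1 (Almost sure divergence).** Let Assumption 1 hold, and let the estimator be (2).

(i) If $\rho<1$, then $\sup_k\mathbb E|x_k|^2<\infty$.

(ii) If $\rho>1$ and the law of $w_k$ has support $\mathbb R^n$, then almost surely
$$\tau<\infty\qquad\text{and}\qquad\lim_{k\to\infty}\tfrac1k\log|x_k|=\log\rho .$$
In particular, the PCE dimension eventually increases at every step.

*Proof.* By (3), $m_{k+1}\le\gamma m_k+|w_k|+\beta$. Hence $m_k$ and $u_k$ are bounded in mean square, which proves (i). By Borel–Cantelli, $u_k$ and $w_k$ almost surely grow subexponentially. For $\rho>1$, this gives $\limsup k^{-1}\log|x_k|\le\log\rho$.

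Let $v$ be a unit left eigenvector of $A$ for an eigenvalue of modulus $\rho$. The acceptance sets are uniformly bounded, so it suffices to show that
$$\mathcal E\doteq\{\liminf_k\rho^{-k}|v^*x_k|>0\}$$
has probability one. Put $c_1\doteq C_0|B|/(\rho-\gamma)$ and $\chi_k\doteq|v^*x_k|-c_1m_k$. By (7), $\chi_{k+1}\ge\rho\chi_k-C(1+|w_k|)$, and so
$$\rho^{-j}\chi_{k+j}\ge\chi_k-C\sum_{i\ge0}\rho^{-i-1}(1+|w_{k+i}|).$$
By Markov's inequality, there is $M$ such that $\mathbb P[\mathcal E\mid\mathcal F_k]\ge1/2$ whenever $\chi_k\ge M$.

We show that this level can be reached in two steps. Suppose $m_k\le\bar m$. Choose a real unit vector $d$ with $|v^*d|\ge1/\sqrt2$, and choose $M_1$ with $c_1/(1+M_1^2/|G|)\le1/2$.

For a suitable $\mathcal F_k$-measurable sign, every $w_k$ within distance one of $\pm(M_1+1)d$ gives $|x_{k+1}|\ge M_1$. Then $c_1(1-h_{k+1})\le1/2$. For a suitable $\mathcal F_{k+1}$-measurable sign, every $w_{k+1}$ within distance one of $\pm M_2d$ gives $|v^*x_{k+2}|\ge M_2/\sqrt2-1$. By (3),
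$$\chi_{k+2}\ge\frac{M_2}{\sqrt2}-1-\frac{M_2+1}{2}-c_1(\bar m+M_1+2+2\beta).$$
This exceeds $M$ for large $M_2$. By full support, $\mathbb P[\mathcal E\mid\mathcal F_k]\ge c(\bar m)>0$ on $\{m_k\le\bar m\}$.

Fatou's lemma gives $\liminf m_k<\infty$ almost surely. Hence $\limsup\mathbb P[\mathcal E\mid\mathcal F_k]>0$ almost surely. By Lévy's zero-one law, these conditional probabilities converge to the indicator of $\mathcal E$. Thus $\mathbb P[\mathcal E]=1$. ∎

### B. The probability of long runs

Theorem 1 gives no useful time scale. To find one, we need the probability of a long run. Let $\Sigma_\infty=F\Sigma_\infty F^\top+\Sigma_W$ and $J_\infty\doteq N\alpha+\operatorname{trace}(P\Sigma_\infty)$.

**Assumption 2 (Light tails and a strictly feasible steady state).**

(i) The disturbance has a continuous density $p>0$ on $\mathbb R^n$, and $\mathbb Ee^{t|w_k|}<\infty$ for some $t>0$.

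(ii) In OCP (4) built from the true $\Theta$, the plan $U=KX$ satisfies (4c) and (4d) strictly when the initial condition has mean $0$ and covariance $\Sigma_\infty$. □

Constraints may still be active after a reset. With $V^\Theta$ denoting the value function for the true model, define
$$\mathcal C\doteq\{x\in\mathbb R^n:V^\Theta(x)\le J_\infty\}.$$
From now on, $x_0$, $c_V$, and the design parameters stay fixed when the data vary. The constants of Lemma 1 are then uniform for small $|\Delta|$.

**Lemma 2 (Limit of the acceptance sets).** Let Assumptions 1 and 2(ii) hold. The set $\mathcal C$ is compact and convex, and $0\in\operatorname{int}\mathcal C$. For each $\eta\in(0,1/2]$ there is $\bar q$ such that, for all sufficiently small $|\Delta|$, the inequality $q_k\ge\bar q$ implies
$$u_k=\hat K\xi_k,\qquad(1-\eta)\mathcal C\subseteq\mathcal C_{k+1}\subseteq(1+\eta)\mathcal C .$$

*Proof.* Put $\nu_{i|k}\doteq U_{i|k}-\hat KX_{i|k}$ and $\hat H\doteq R+\hat B^\top\hat P\hat B$. Completing squares, the cost of any plan equals
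$$N\hat\alpha+\mathsf E\|\bar X\|_{\hat P}^2+\sum_i\mathsf E\|\nu_{i|k}\|_{\hat H}^2. \tag{8}$$
Let $D_k\in[0,\bar V]$ be the last sum at the optimum. Within a run, the shifted plan shows that
$$D_{k+1}\le D_k-\mathsf E\|\nu^\star_{k|k}\|_{\hat H}^2 .$$

For a run starting at $s$, write $\bar X_k=\sum_{i=s}^{k-1}\hat F^{k-1-i}W_i+X'_k$. Then $X'_s=0$ and $X'_{k+1}=\hat FX'_k+\hat B\nu^\star_{k|k}$. The matrices $\hat P,\hat K,\hat\Gamma$ are continuous in $\hat\Theta$, and $\hat F$ is uniformly exponentially stable near $\Theta$. Young's convolution inequality therefore gives $\sum_k\mathsf E|X'_k|^2\le C$ over the run.

If the run reaches age $2q$, then $\mathsf E|X'_k|^2\le C/q$ at some age in $[q,2q]$. For large $q$ and small $|\Delta|$, the mean and covariance of this $\bar X_k$ are close to $0$ and $\Sigma_\infty$. By Assumption 2(ii), the plan $\nu=0$ is feasible, so $D_k=0$. For the rest of the run, $D_k=0$, $u_k=\hat K\xi_k$, and $\mathsf E|X_k'|^2\le C/q$. By (8), $\tilde J_{k+1}$ is then arbitrarily close to $J_\infty$ if $q$ is large and $|\Delta|$ is small.

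It remains to compare sublevel sets. Let $y$ collect a deterministic initial state and the coefficients of $\nu$. Let $\Phi(y;\hat\Theta,J)$ be the maximum of the cost minus $J$ and of all constraint functions. For the covariance constraint we use $\lambda_{\max}(\mathsf{cov}\,X_{k+N|k}-\hat\Gamma)$.

The function $\Phi$ is continuous, and it is convex in $y$. For parameters near $(\Theta,J_\infty)$, the sets $\{\Phi\le0\}$ are uniformly bounded by (8). Moreover, $\Phi(0;\cdot)\le-c$ there, because at $\Theta$ the plan $y=0$ has zero means and covariances below $\Sigma_\infty$. Since $\mathcal C$ is the projection of $\{\Phi(\cdot\,;\Theta,J_\infty)\le0\}$ onto the initial state, it has the stated properties.

If $\Phi(y)\le0$ for one such parameter value, convexity gives $\Phi(y/(1+\eta))\le-c\eta/(1+\eta)$. By uniform continuity, $\Phi(y/(1+\eta))\le0$ for all sufficiently close parameter values. Applying this in both directions gives the inclusions. ∎

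Late in a run, the state thus resembles $Y_{j+1}=FY_j+w_j$, and the run ends on entering $\mathcal C$. We need the persistence exponent of this chain in a form that tolerates history-dependent perturbations. Call a pair $(y,\mathcal D)$ *$\eta$-close at $x$* if
$$|y-Fx|\le\eta(1+|x|),\qquad(1-\eta)\mathcal C\subseteq\mathcal D\subseteq(1+\eta)\mathcal C,$$
where $\mathcal D$ is a Borel set. Write $I(g;y,\mathcal D)\doteq\int_{\mathbb R^n\setminus\mathcal D}g(x')p(x'-y)\,dx'$ and $\Psi(x)\doteq\exp(\|x\|_P^{1/2})$.

**Lemma 3 (Robust persistence exponent).** Let Assumptions 1 and 2 hold. The limit
$$\theta\doteq-\lim_{q\to\infty}\tfrac1q\log\mathbb P[Y_1,\dots,Y_q\notin\mathcal C] \tag{9}$$
exists in $(0,\infty)$ and is the same for every deterministic $Y_0$. For all $\epsilon,R_1>0$ there are $\eta>0$ and continuous functions $f_\pm\ge0$ such that:

(i) $c\le f_+\le2\Psi$, while $f_-$ has compact support and is positive on $\{|x|\le R_1\}$.

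(ii) Whenever $(y,\mathcal D)$ is $\eta$-close at $x$,
$$I(f_+;y,\mathcal D)\le e^{-\theta+\epsilon}f_+(x),\qquad I(f_-;y,\mathcal D)\ge e^{-\theta-\epsilon}f_-(x).$$

*Proof.* As $Q\succ0$, the matrix $F$ is a strict contraction in $\|\cdot\|_P$. By subadditivity of the square root, there is $\vartheta\in(0,1)$ such that, for all small $\eta$,
$$\mathbb E\Psi(y+w_0)\le C\Psi(x)^\vartheta\quad\text{if }|y-Fx|\le\eta(1+|x|). \tag{10}$$
By dominated convergence and Scheffé's lemma, $y\mapsto\Psi(\cdot)p(\cdot-y)$ is continuous into $L^1$.

Consider $\mathcal Kg(x)\doteq I(g;Fx,\mathcal C)$ on the Banach space of continuous functions with finite norm $\sup|g|/\Psi$. The image of the unit ball is locally equicontinuous and bounded by $C\Psi^\vartheta$. Hence $\mathcal K$ is compact by Arzelà–Ascoli. Any nonzero continuous $g\ge0$ with compact support outside $\mathcal C$ satisfies $\mathcal Kg\ge cg$. Thus the spectral radius $\lambda$ of $\mathcal K$ is positive.

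The Krein–Rutman theorem [13, Theorem 19.2] concerns compact operators that preserve a closed cone with dense linear span. It states that a positive spectral radius is an eigenvalue with an eigenvector in the cone. We obtain $f\ge0$, $f\ne0$, with $\mathcal Kf=\lambda f$. Since $p>0$, we have $f>0$. Normalize $f\le\Psi$. Then (10) gives $f\le C\Psi^\vartheta$.

The invariant law $\pi$ of $Y$ has a positive density. It integrates $\Psi$, by (10), Jensen's inequality, and Fatou's lemma. Therefore
$$\lambda\int f\,d\pi=\int_{\mathbb R^n\setminus\mathcal C}f\,d\pi<\int f\,d\pi .$$
Hence $\theta\doteq-\log\lambda\in(0,\infty)$.

By (10) and positivity of $f$, we have $\mathcal K\Psi\le\frac\lambda4\Psi+C'f$ for some $C'$. Fix $\delta\in(0,1)$ with $\delta C'\le\lambda/2$. If $\eta$ is small, all $\eta$-close pairs and all $|g|\le2\Psi$ satisfy
$$|I(g;y,\mathcal D)-\mathcal Kg(x)|\le\tfrac{\delta\lambda}4\Psi(x).$$
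For large $|x|$ this follows from (10). For bounded $x$ it follows from the $L^1$ continuity and the vanishing volume of $(1+\eta)\mathcal C\setminus(1-\eta)\mathcal C$. Consequently,
$$I(f+\delta\Psi;y,\mathcal D)\le(\lambda+\delta C')(f+\delta\Psi)(x),$$
$$I(f-\delta\Psi;y,\mathcal D)\ge(\lambda-\delta C')(f-\delta\Psi)(x).$$
For small $\delta$, the functions $f_+\doteq f+\delta\Psi$ and $f_-\doteq\max\{f-\delta\Psi,0\}$ satisfy (i) and (ii). Iterating (ii) with $(y,\mathcal D)=(Fx,\mathcal C)$ and $R_1\ge|Y_0|$ proves (9). ∎

We now combine the two lemmas. For $q_k\ge\bar q$,
$$Ax_k+Bu_k-Fx_k=B(\hat K-K)x_k-B\hat Ke_k .$$
Hence, if $q_k\ge\bar q$ and both $|\Delta|$ and $|e_k|$ are sufficiently small, then
$$\begin{aligned}\mathbb E[f_+(x_{k+1})\mathbf 1_{q_{k+1}>0}\mid\mathcal F_k]&\le e^{-\theta+\epsilon}f_+(x_k),\\ \mathbb E[f_-(x_{k+1})\mathbf 1_{q_{k+1}>0}\mid\mathcal F_k]&\ge e^{-\theta-\epsilon}f_-(x_k).\end{aligned} \tag{11}$$

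### C. The lifetime as a function of the data length

The forcing in (6) is typically of order $1/T$. It grows to order one in about $\log T/\log\rho$ steps, and a run of that length has probability about $T^{-\theta/\log\rho}$. To turn this into a proof, we must also rule out cancellations in (6).

Let $\hat\rho$ be the spectral radius of $\hat A$, and let $\hat v$ be a unit left eigenvector for an eigenvalue $\hat\mu$ of that modulus. Put $a_k\doteq|\hat v^*e_k|$. Call step $k$ a *push* if
$$|w_k|\le R_0,\qquad|x_{k+1}|>R_a,\qquad a_{k+1}\ge\max\{\hat\rho a_k,h_k\}.$$
In particular, a push rules out a reset at time $k+1$.

**Lemma 4 (Amplifying the mismatch).** Let Assumptions 1 and 2(i) hold, and let the estimator be (2). There are $R_0,c_0>0$, depending only on $R_a$ and $p$, such that a push has $\mathcal F_k$-conditional probability at least $c_0$ whenever $|\Delta z_k|\le1$.

*Proof.* The set $\{r\in\mathbb R^n:|r|\le R_0-1,\ |\hat v^*r|\ge1\}$ is symmetric. It contains the ball of radius $R_0-1$ minus a slab of width $2\sqrt2$. Its volume therefore tends to infinity with $R_0$, uniformly in $\hat v$.

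By the parallelogram law, at least one of $\pm r$ satisfies
$$|\hat\mu\hat v^*e_k+h_k\hat v^*r|^2\ge\hat\rho^2a_k^2+h_k^2 .$$
So this inequality holds on at least half of the set. Remove the ball $\{r:|\hat\Theta z_k+r|\le R_a\}$. For large $R_0$, volume at least one remains. If $r_k$ lies in the remainder, step $k$ is a push by (2) and (6). Take $c_0\doteq\min_{|w|\le R_0}p(w)$. ∎

**Theorem 2 (Lifetime).** Let $\rho>1$, let Assumption 2 hold, and let the estimator be (2). Consider data sets of lengths $T\to\infty$ that satisfy Assumption 1 with a common $c_V$. Suppose that, for a constant $c_d$,
$$c_d^{-1}TI\preceq G\preceq c_dTI,\qquad|\Delta|\le c_dT^{-1/2}. \tag{12}$$
Define
$$\kappa\doteq\frac{\theta}{\log\rho}.$$
There are $C>0$ and $\rho_0>1$ such that, for each $\delta\in(0,\min\{1,\kappa\})$, the following hold with probability tending to one:

(i) $T^{\kappa-\delta}\le\tau\le T^{\kappa+\delta}$.

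(ii) $|x_k|\le C\log^2T$ for all $k\le T^{\kappa-\delta}$.

(iii) $|x_k|\ge\rho_0^{k/2}$ for all $k\ge T^{\kappa+\delta}$.

Condition (12) describes the usual orders of magnitude for least squares on data from a stabilized, excited experiment.

*Proof.* By (12), $\beta$ is bounded by some $\bar\beta$, and $\hat\rho\to\rho$. Fix $R_0,c_0$ from Lemma 4 and set
$$R_1\doteq1+C_0\Big(1+\frac{R_0+\bar\beta}{1-\gamma}\Big).$$
For a small $\epsilon>0$, choose $f_\pm$, $\eta\le1/2$, and $\bar q$ by Lemmas 2 and 3. Throughout, $T$ is large depending on $\epsilon$. Constants implied by $O(\epsilon)$ depend on neither $\epsilon$ nor $T$.

*Step 1: Basic estimates.* Put $\Lambda\doteq\log^2T$ and
$$\mathcal G_k\doteq\{|w_i|\le\log^2(i+T)\text{ for all }i<k\},\qquad\mathcal G\doteq\bigcap_k\mathcal G_k .$$
The exponential moment gives $\mathbb P[\mathcal G]\to1$. On $\mathcal G_k$, (3) and (7) give $|\xi_k|+|u_k|\le C\log^2(k+T)$. For $k\le2T^{\kappa+1}$, this is at most $C\Lambda$. By (12),
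$$|z_k|\le T^{1/4}\quad\Longrightarrow\quad|\Delta z_k|\le1\ \text{ and }\ c|z_k|^2/T\le h_k\le C|z_k|^2/T. \tag{13}$$

Let $q^*\doteq\lfloor(1-\epsilon)\log T/\log\rho\rfloor$. We claim that
$$|e_k|\le T^{-\epsilon/2}\quad\text{on }\mathcal G_k\cap\{q_k\le q^*\},\qquad k\le2T^{\kappa+1}. \tag{14}$$
Indeed, as long as $|e_j|\le1$ in the current run, we have $|z_j|+|r_j|\le C\Lambda$ and hence $h_j|r_j|\le C\Lambda^3/T$. Moreover, $|\hat A^j|\le C\rho^{(1+\epsilon/4)j}$ uniformly for $\hat A$ near $A$. Thus (6) gives $|e_k|\le C\Lambda^3T^{-3\epsilon/4}$, and (14) follows by induction.

Equation (6) also gives $a_{j+1}\ge\hat\rho a_j-h_j|r_j|$. For times $k\le l$ in one run, summing a geometric series shows that
$$a_k\ge\frac2{\hat\rho-1}\max_{k\le j<l}h_j|r_j|\quad\Longrightarrow\quad a_l\ge\tfrac12\hat\rho^{\,l-k}a_k. \tag{15}$$

*Step 2: No early failure.* Consider a run that starts at $s\le T^{\kappa-\delta}$ and reaches age $\bar q$. On $\mathcal G_{s+\bar q}$, (7) and (14) give
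$$|x_{s+\bar q}|\le C\Big(1+\sum_{i=s}^{s+\bar q-1}|w_i|\Big).$$
The expectation of $f_+(x_{s+\bar q})$ on this event is therefore bounded uniformly in $s$ and $T$. By (14), we may iterate the first inequality of (11) on the decreasing events $\mathcal G_k$. Since $f_+\ge c$,
$$\mathbb P[\{q_{s+q^*}=q^*\}\cap\mathcal G]\le Ce^{-(\theta-\epsilon)q^*}\le T^{-\kappa+O(\epsilon)} .$$
For small $\epsilon$, the sum over $s\le T^{\kappa-\delta}$ tends to zero. So, with probability tending to one, all these runs end before age $q^*$. This proves the lower bound in (i) and, with (14), statement (ii).

*Step 3: A point of no return.* Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus greater than one. Define the stopping time
$$S\doteq\min\{k:\ |\Pi x_k|\ge\Lambda^2,\ \text{or }\mathcal G_k\text{ fails, or }k\ge T^{\kappa+1}\}.$$
The restriction $A_u$ of $A$ to the range of $\Pi$ satisfies $|A_u^{-j}|\le C\rho_0^{-j}$ for some $\rho_0>1$. We have
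$$A_u^{-j}\Pi x_{S+j}=\Pi x_S+\sum_{i<j}A_u^{-i-1}\Pi(Bu_{S+i}+w_{S+i}).$$
On $\mathcal G\cap\{S<T^{\kappa+1}\}$, the first term has norm at least $\Lambda^2$, and the sum has norm at most $C\Lambda$. Therefore $|x_{S+j}|\ge c\Lambda^2\rho_0^j>R_a$ for all $j\ge0$, and $\tau<S$. The remaining assertions thus follow once we show
$$\mathbb P[S\le2T^{\kappa+2\delta/3}]\to1. \tag{16}$$

We will use that $|A^j(I-\Pi)|\le C(1+j)^{n-1}$. On $\mathcal G_j$, for $k\le j\le2T^{\kappa+1}$, this gives
$$|(I-\Pi)x_j|\le C(1+j-k)^n(|x_k|+\Lambda). \tag{17}$$

*Step 4: The probability that a run reaches $S$.* Condition on a reset at a time $s<S$. We prescribe three consecutive phases.

First, require $l_1$ pushes, where the constant $l_1\ge\max\{\bar q,2\}$ is chosen below. By (7) and (14), $|x_k|,|u_k|\le R_1$ throughout. Lemma 4 applies and gives probability at least $c_0^{l_1}$. The first push gives $|x_{s+1}|>R_a$ and hence $h_{s+1}\ge c/T$. Thus $a_{s+l_1}\ge c\hat\rho^{\,l_1-2}/T$, with $c$ independent of $l_1$.

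Second, require that the run continues to age $q^*$ with $f_-(x_k)>0$ at every step. The states are then bounded. While $|e_k|\le1$, so are $u_k=\hat K(x_k-e_k)$, $w_k$, and $r_k$. By induction, $\mathcal G_k$ and the bound (14) persist through this phase. Iterating the second inequality of (11) gives probability at least $ce^{-(\theta+\epsilon)q^*}$.

In this phase $h_k|r_k|\le C/T$, with $C$ independent of $l_1$. Choose $l_1$ so large that (15) applies. Then $a_{s+q^*}\ge c\hat\rho^{\,q^*}/T$.

Third, require $l_2\doteq\lceil2\epsilon\log T/\log\rho\rceil$ further pushes. During these, $|z_k|\le C\Lambda l_2|A|^{l_2}\le T^{1/4}$ if $\epsilon$ is small. By (13) and Lemma 4, their probability is at least $c_0^{l_2}\ge T^{-O(\epsilon)}$.

At the end of the third phase,
$$a_k\ge c\hat\rho^{\,q^*+l_2}/T=T^{\epsilon+o(1)} .$$
On the other hand, $|\xi_k|\le C\Lambda$, and (17) applied from time $s$ gives $|(I-\Pi)x_k|\le C\Lambda^{n+1}$. Hence $|\Pi x_k|\ge\Lambda^2$. So, conditionally on a reset before $S$, the time $S$ precedes the next reset with probability at least $T^{-\kappa-O(\epsilon)}$. For small $\epsilon$, the number of resets before $S$ is therefore at most $T^{\kappa+\delta/3}$ with probability tending to one.

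*Step 5: Runs before $S$ are short.* Let $k<S$ with $\bar q<q_k\le T^{1/(8n)}$. Lemma 2 gives $x_k\notin\frac12\mathcal C$, so $|x_k|\ge c$. Applying (17) from the last reset gives $|x_k|\le T^{1/7}$.

Put $b\doteq\lceil2\log T/\log\rho\rceil$. For $k\le j\le k+b$ with $j<S$, (17) yields
$$|z_j|\le\Lambda^{n+3}|x_k|\le T^{1/6}.$$
By (13), $h_k\ge c/T$. If also $j+1<S$, then $h_j|r_j|\le C\Lambda^{2n+7}h_k$.

Let $l\doteq1+\lceil(2n+8)\log\Lambda/\log\hat\rho\rceil$. With conditional probability at least $c_0^l\ge\Lambda^{-C}$, each of the next $l$ steps is a push or is taken at or after $S$. Suppose that this event occurs, that $S>k+b$, and that there is no reset up to time $k+b$. Then $a_{k+l}\ge\hat\rho^{\,l-1}h_k\ge\Lambda^{2n+8}h_k$, and (15) gives
$$a_{k+b}\ge\tfrac12\hat\rho^{\,b-1}h_k\ge T^{1/2}.$$
This contradicts $|e_{k+b}|\le T^{1/6}+C\Lambda$. Hence a reset or $S$ occurs within $b$ steps with conditional probability at least $\Lambda^{-C}$.

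Set $\delta'\doteq\min\{\delta/3,1/(8n)\}$ and apply this bound on successive blocks of length $b$. A given run reaches age $T^{\delta'}$ before $S$ with probability at most $\exp(-T^{\delta'/2})$. At most $T^{\kappa+1}+1$ runs start before $S$, so with probability tending to one none of them does. Together with Step 4, this proves (16). ∎

**Remark 1 (Mechanism of failure).** For fixed $\epsilon$, the disturbances in Step 4 are bounded independently of $T$. The exponent $\kappa$ is therefore set by long sequences of rejected measurements, and it does not rely on ever larger outliers. The constraints enter $\kappa$ only through the convex set $\mathcal C$. □

### D. A modified estimator and the size of the basis

The forcing in (6) disappears if we drop the factor $1-h_k$ and use
$$\hat w_k\doteq r_k=x_{k+1}-X_+Z^\dagger z_k. \tag{18}$$
This is the usual reconstruction in affine disturbance feedback [14], applied to the least-squares model. As in [7], it makes the evaluated initial condition agree with the measurement: $\xi_k=x_k$ for all $k$. Lemmas 1 and 2 hold for arbitrary estimates, so (11) remains valid. If disturbances are measured both offline and online, the controller of [3] is the special case $\hat\Theta=\Theta$, $\hat w_k=r_k=w_k$.

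**Theorem 3 (Boundedness and logarithmic basis growth).** Let Assumption 1 hold, and let $\hat w_k=r_k$.

(i) If $C_0|\Delta|<1-\gamma$, then $\sup_k\mathbb E[|x_k|^2+|u_k|^2]<\infty$, for any $\rho$.

(ii) Let Assumption 2 hold as well, and let $\epsilon\in(0,\theta)$. If $|\Delta|$ is sufficiently small, then almost surely $\tau=\infty$ and
$$\frac1{\theta+\epsilon}\le\liminf_{t\to\infty}\frac{\max_{k\le t}q_k}{\log t}\le\limsup_{t\to\infty}\frac{\max_{k\le t}q_k}{\log t}\le\frac1{\theta-\epsilon}.$$
In particular, with measured disturbances, the largest PCE dimension used up to time $t$ is almost surely $(n/\theta+o(1))\log t$.

*Proof.* Since $\xi_k=x_k$, (7) gives $|z_k|\le C_0(1+m_k)$. Hence
$$m_{k+1}\le(\gamma+C_0|\Delta|)m_k+C_0|\Delta|+|w_k|, \tag{19}$$
and Minkowski's inequality proves (i).

For (ii), take $C_0|\Delta|\le(1-\gamma)/2$. By (19), there is $R_1$ such that $|x_k|\le R_1$ whenever all disturbances since the last reset have norm at most $2R_a$. Choose $f_\pm$ and $\bar q$ for this $R_1$.

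At every step, the event $\{|w_k|\le2R_a,\ |x_{k+1}|>R_a\}$ has conditional probability at least some $c>0$. After a reset at $s$, the conditional expectation of $f_-(x_{s+\bar q})\mathbf 1_{q_{s+\bar q}=\bar q}$ is therefore bounded away from zero. By (19) and Assumption 2(i), the corresponding expectation with $f_+$ is bounded above. Iterating (11) gives, for all $q$,
$$ce^{-(\theta+\epsilon)q}\le\mathbb P[q_{s+q}=q\mid\mathcal F_s]\le Ce^{-(\theta-\epsilon)q}.$$
In particular, every run ends almost surely.

Let $M_j$ be the largest age attained in the first $j$ runs. The upper bound and Borel–Cantelli give $\limsup M_j/\log j\le1/(\theta-\epsilon)$. For $\delta\in(0,1)$, successive conditioning and the lower bound give
$$\mathbb P\Big[M_j<\frac{(1-\delta)\log j}{\theta+\epsilon}\Big]\le\exp(-cj^\delta).$$
This is summable, so $\liminf M_j/\log j\ge1/(\theta+\epsilon)$. Eventually, the number of runs completed by time $t$ lies between $t/(C\log t)$ and $t$. Its logarithm is thus asymptotic to $\log t$, which proves the displayed bounds. For $\Delta=0$, they hold for every $\epsilon$. ∎

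## IV. Examples

We apply the results to the two plants of [3]. All numbers below are obtained analytically.

### A. Scalar dynamics

Take $A=2$, $B=Q=R=1$, and $w_k\sim\mathcal N(0,0.01)$. As in [3], let $N=25$, $\mathbb X=[-2,2]$, $\mathbb U=[-3,3]$, and $\sigma_x=\sigma_u=1.645$. We choose $x_0=0$, $\gamma_{\rm f}=0.01$, and $\bar\Sigma_W=0.011$. The last choice makes the terminal covariance bound strict.

Then $F=(3-\sqrt5)/2$ and $\sqrt{\Sigma_\infty}\approx0.108$. Assumption 2 holds, and so does Assumption 1 for exciting data with small $|\Delta|$. The LQR plan is feasible from every $|x|\le\sqrt{\Sigma_\infty}$. Hence (8) gives $\mathcal C=[-\sqrt{\Sigma_\infty},\sqrt{\Sigma_\infty}]$.

Rescale $Y$ to unit stationary variance and let $D\doteq\{|x|>1\}$. The transition operator $\mathcal M$ is self-adjoint on the Gaussian $L^2$ space, with eigenvalue $F^j$ on the $j$-th Hermite polynomial. The function $f\mathbf 1_D$ from the proof of Lemma 3 is an eigenfunction of $\mathbf 1_D\mathcal M\mathbf 1_D$ and is positive on $D$. Since the kernel is positive, $e^{-\theta}$ is the largest eigenvalue. It is simple, and its eigenfunction is even.

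Let $\Pi_j$ project onto the $j$-th Hermite polynomial. On even functions,
$$\Pi_0+F^2\Pi_2\preceq\mathcal M\preceq F^4I+(1-F^4)\Pi_0+(F^2-F^4)\Pi_2. \tag{20}$$
Let $\varphi$ be the standard normal density and $p_0\doteq\int_D\varphi\approx0.31731$. The nonzero eigenvalues of $\mathbf 1_D(s_0\Pi_0+s_2\Pi_2)\mathbf 1_D$ are those of
$$\begin{bmatrix}s_0&0\\0&s_2\end{bmatrix}\begin{bmatrix}p_0&\sqrt2\,\varphi(1)\\\sqrt2\,\varphi(1)&p_0+2\varphi(1)\end{bmatrix}.$$
Evaluating both sides of (20) gives $0.3817<e^{-\theta}<0.3859$, and so
$$1.37<\kappa<1.39 .$$
With the estimator (2), the lifetime is $T^{\kappa+o(1)}$ for this $\kappa$. With measured disturbances, which is the case simulated in [3], the largest basis up to time $t$ has asymptotically between $1.03\log t$ and $1.06\log t$ elements.

For any scalar Gaussian problem covered by Theorem 2, (8) gives $\mathcal C\subseteq[-\sqrt{\Sigma_\infty},\sqrt{\Sigma_\infty}]$. Since $\theta$ increases with $\mathcal C$, the left side of (20) yields $e^{-\theta}\ge p_0$. Hence $\kappa<1$ whenever $|A|\ge3.16$. For such plants and large $T$, the controller fails, with high probability, in fewer steps than were spent recording the data.

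### B. Batch reactor

The batch reactor in [3, Section IV-B] is open-loop unstable and has nondegenerate Gaussian disturbances. Its Variant II uses the estimator (2). With the covariance constraint read as in (4d), Theorem 1 shows that this variant diverges almost surely for every data set and initial state satisfying Assumption 1.

The reported trajectories cover 30 steps, over which measured and estimated disturbances give nearly identical results. This is consistent with (14): the mismatch stays small until an unusually long run occurs.

## V. Conclusion and outlook

Under Assumptions 1 and 2, the backup phases of the controller in [3] are governed by the persistence exponent $\theta$ of the LQR closed loop outside a convex set. With measured disturbances, this exponent determines the logarithmic growth of the PCE basis. With appended least-squares estimates, $\rho>1$, and data satisfying (12), it determines a finite lifetime $T^{\theta/\log\rho+o(1)}$. More data postpone the divergence but do not prevent it. The residual (18) does prevent it once the data are sufficiently accurate.

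We have not treated disturbances with bounded support, the lifetime under heavy tails, or the estimator (2) when $\rho=1$. Theorem 3 makes no claim about the value of the average cost or about closed-loop chance constraints. It would also be useful to identify the factor hidden in the $o(1)$ and the limit law of the rescaled lifetime.
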